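# Multi-task Linear-Quadratic Adaptive Control without Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems whose dynamics share a low-dimensional basis can learn to control faster together than alone. Existing regret guarantees for such fleets give every agent a stabilizing controller, and a single system that lacks one pays a cost exponential in its dimension. We remove this assumption and determine how much of the exponential cost collaboration saves. Consider $H$ agents with $d_x$ states, $d_u$ inputs, $d=d_x+d_u$, and an unknown basis of size $d_\theta$. For any chosen $k$, with high probability over a short initial phase, all but $k$ agents have conditional expected regret at most
$$e^{\tilde O(\min\{d,\ \sqrt{d_\theta}+d_\theta d/k\})}\log^2T+\tilde O\Big(\sqrt{d_\theta d_uT}+(1+\mu)\sqrt{d_\theta d_xd_u^2\,T/H}\Big).$$
Here $\mu$ is a leverage score whose fleet average is at most one. We prove that the exponent is optimal up to logarithmic factors when $d_x\asymp d_u$. The bound needs no initial estimate of the basis and no rank condition on the agents' weights. It also replaces the $T^{3/4}/H^{1/5}$ term of Lee et al. by a term of order $\sqrt{T/H}$.

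## I. Introduction

Robots in a fleet often differ in only a few physical parameters, so data collected by one of them is informative about the others. This matters most just after deployment. An agent that cannot yet stabilize itself sees its state grow geometrically, and each experiment it avoids saves a constant factor in cost.

We study this effect in adaptive linear-quadratic control. Each of $H$ agents interacts with an unknown system
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad t\ge1, \tag{1}$$
along a single trajectory, and the matrices $[A_\star\ B_\star]$ of all agents lie in an unknown subspace of dimension $d_\theta$. For this model, Lee, Toso, Zhang, Anderson and Matni [1] prove a per-agent regret bound of $\tilde O(\sqrt{d_\theta d_uT}+T^{3/4}/H^{1/5})$. Their algorithm is given a stabilizing controller for every agent and an accurate estimate of the subspace. We ask two questions.

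- Can a fleet that is given neither attain $\sqrt T$ regret and still benefit from sharing?
- How does the cost of stabilization depend on the size of the fleet and of the basis?

### A. Related Work

**Fleet Learning:** The shared-basis model was used for joint identification in [2] and for adaptive control in [1]. Clustered fleets with adversarial members are treated in [3]. Closest to our second question is the work of Faradonbeh and Modi [4]. They propose a joint stabilization method for the shared-basis model, test it numerically, and leave its theory open. We know of no earlier bound on the cost of joint stabilization.

**Learning to Stabilize:** For one system, regret bounds without a stabilizing controller carry a term exponential in the dimension [5], [6], [7]. Chen and Hazan [6] show that this is necessary. We borrow their impulses of growing size and their lower bound argument, which builds on [8]. The cost is smaller for systems with few unstable modes [9], [10]. Our systems may have $d_x$ unstable modes, although one step of our proof is in the spirit of those works. Our fallback controller selects models that agree with past data, as in [11], and we analyze it with a determinant argument like that of [5].

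**Regret Analysis of Adaptive Control:** Given a stabilizing controller, the optimal single-task regret is of order $\sqrt{d_xd_u^2T}$ [12]. Structured dynamics are studied in [13], [14]. From [12] we take the observation that the closed-loop matrix is learned faster than $B_\star$. Our doubling epochs and abort rule follow [15], [1].

**Multi-Task Learning:** We estimate a subspace from products of two separate estimates per task, as in [16]. Spectral estimation of a shared subspace also gives near-optimal rates in multi-task bandits [17]. Our covering argument is modeled on low-rank matrix recovery [18], and our use of random inputs on randomized range finding [19].

### B. Contribution

- **Regret without stabilizing controllers (Theorem 2).** All but $k$ agents pay a start-up cost with exponent $\tilde O(\min\{d,\sqrt{d_\theta}+d_\theta d/k\})$. The remaining regret of every agent is of order $\sqrt{d_\theta d_uT}$, plus a term of order $\sqrt{T/H}$.
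- **A matching exponent (Theorem 4).** Under every policy, more than $k$ agents can be forced to pay a cost with exponent $\Omega(\min\{d,\sqrt{d_\theta}+d_\theta d/k\})$, provided $d_x\asymp d_u$.
- **The setting of [1] (Theorem 3).** If stabilizing controllers are supplied, the start-up cost is polynomial. This answers the question in [1] of whether $T^{3/4}/H^{1/5}$ can be lowered to $\sqrt{T/H}$.

The first two items are the main results. In a large fleet the exponent is the square root of the number of task-specific parameters, because an agent can stabilize its system before it has identified those parameters.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\|x\|_P^2=x^\top Px$. We set $d=d_x+d_u$ and $z_t=(x_t,u_t)$. The symbols $C,C_1,C_2,\dots$ denote constants bounded by polynomials in the parameter $\kappa$ of Assumption 1. We also use $c_0=\mathrm{poly}(\kappa,\sigma,d)$ and $c_1=\mathrm{poly}(\kappa,\sigma)$. The values of $C$ and $c_0$ may change between lines. The agent index is dropped when it is clear.

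## II. Problem Formulation

### A. System and Data Assumptions

Agent $h\in[H]$ follows (1) from $x_1=0$, with matrices $\Theta_\star^{(h)}=[A_\star^{(h)}\ B_\star^{(h)}]$. The noise entries are independent across coordinates, times and agents. They have mean zero and unit variance, and are $\sigma^2$-sub-Gaussian with $\sigma\ge1$. As in [1],
$$\mathrm{vec}\,\Theta_\star^{(h)}=\Phi_\star\theta_\star^{(h)},$$
where $\Phi_\star$ is unknown and has $d_\theta$ orthonormal columns. In particular $d_\theta\le d^2$.

We make no diversity assumption on the weights. Our bounds involve them through the normalized leverage scores
$$\mu_h=\frac H{d_\theta}\,\theta_\star^{(h)\top}\Big(\sum_{h'}\theta_\star^{(h')}\theta_\star^{(h')\top}\Big)^{\dagger}\theta_\star^{(h)},\qquad\text{which satisfy}\quad \frac1H\sum_h\mu_h\le1 .$$

### B. Control Objective

The stage cost is $\mathrm{cost}_t=x_t^\top Qx_t+\|u_t\|^2$ with $Q\succeq I$. For a stabilizing gain $K$, let $P_K$ solve
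$$P_K=Q+K^\top K+(A_\star+B_\star K)^\top P_K(A_\star+B_\star K).$$
The average cost of $K$ is $\mathcal J(K)=\operatorname{tr}P_K$. Let $P_\infty(\Theta)$ and $K_\infty(\Theta)$ be the Riccati solution and optimal gain of a model $\Theta$, and write $P_\star,K_\star$ for those of the true model. The regret of agent $h$ is
$$\mathcal R_T^{(h)}=\sum_{t=1}^T\mathrm{cost}^{(h)}_t-T\mathcal J^{(h)}(K_\star^{(h)}).$$

**Assumption 1.** For a known $\kappa\ge2$, every $\Theta_\star^{(h)}$ belongs to the compact set
$$\mathcal C=\{\Theta\text{ stabilizable}:\ \|\Theta\|\le\kappa,\ \|P_\infty(\Theta)\|\le\kappa\}.$$

Controllability is not required. In the setting and notation of [1], the assumption holds with $\kappa=3\Psi_B^\vee P_0^\vee$. We use the following perturbation bound.

**Lemma 1** ([12, Theorem 3]). *Let $\varepsilon=\kappa^{-10}/3000$. If $\|\hat\Theta-\Theta_\star\|_F^2\le\varepsilon$, then $K=K_\infty(\hat\Theta)$ is well defined and stabilizing, $\|P_K\|\le2\kappa$, and $\mathcal J(K)-\mathcal J(K_\star)\le142\kappa^8\|\hat\Theta-\Theta_\star\|_F^2$.*

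### C. Algorithm Description

Call a triple $(A,B,K)$ *$(M,a)$-stable* if $\|A\|,\|B\|,\|K\|\le M$ and $\|(A+BK)^t\|\le Me^{-at}$ for all $t\ge0$. Put $\alpha=1/(2\kappa)$ and $d_{\rm eff}=d_\theta(1+d_xd_u/H)$. All vectors $g$ below are independent $\mathcal N(0,I_{d_u})$ draws. The parameters are specified in Appendix C and depend only on known quantities, including $T$.

**Algorithm 1: Fleet control from a cold start.**

1. *Phase 1.* Run Algorithm 2. Each agent obtains a gain $K_0$ with $\|K_0\|\le b$.
2. *Phase 2.* For $\tau$ steps, play $u_t=Kx_t+bg_t$. Use $K=K_0$ until a state exceeds $X_1$ in norm, and take $K$ from Algorithm 3 from the following step on. Let $\bar\Theta$ be the least-squares estimate from this phase.
3. *Phase 3.* Epoch $j\ge1$ has three segments of length $\tau_j=2^j\tau$. Play $u_t=K_jx_t+\nu_jg_t$, where $\nu_j^2=\sqrt{d_{\rm eff}/(d_u\tau_j)}$ and $K_1=K_2=K_\infty(\bar\Theta)$. After each epoch $j\ge2$:
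   - Each agent computes $\frac1{\nu_j\tau_j}\mathrm{vec}\sum_tx_{t+1}g_t^\top$ on each segment, obtaining $Y_h,Y_h',Y_h''$. It also regresses $x_{t+1}$ on $x_t$ over the epoch, obtaining $\hat L$.
   - The server forms $\hat S=\frac12\sum_h(Y_hY_h'^\top+Y_h'Y_h^\top)$. It returns the projector $\Pi$ onto the top $\min\{d_\theta,d_xd_u\}$ eigenvectors.
   - The agent sets $\mathrm{vec}\,\hat B=\Pi Y_h''$. It projects $[\hat L-\hat BK_j\ \ \hat B]$ onto the Frobenius ball of radius $\sqrt\varepsilon/2$ around $\bar\Theta$, and takes $K_{j+1}$ to be the optimal gain of the result.
4. *Abort rule in Phase 3.* If a state exceeds $X_2$ in norm, or a gain is undefined or exceeds $\kappa$ in norm, the agent runs Algorithm 3 without exploration until time $T$ and reports zeros.

Each regression omits its first sample.

**Algorithm 2: Probe.**

1. Run $n+q$ blocks of $\ell$ steps. In block $i$, play $u_t=\hat Kx_t$ and add the impulse $\eta^{-2i}g_i$ at the first step. Record $y_{i,j}=\eta^{2i}x_{(i-1)\ell+j+2}$ for $0\le j<\ell$. Initially $\hat K=0$.
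2. After block $n$, the server finds models $\hat\Theta^{(1)},\dots,\hat\Theta^{(H)}\in\mathcal C$ that span at most $d_\theta$ dimensions and satisfy $\|\hat A^j\hat Bg_i-y_{i,j}\|\le\eta$ for all agents, $i\le n$ and $j<\ell$. Each agent sets $\hat K=K_\infty(\hat\Theta)$.
3. After block $n+q$, each agent sets $\Gamma=[g_{n+1}\cdots g_{n+q}]$. It finds an $(M,\alpha/4)$-stable triple $(A',B',K')$ with $q$ inputs such that $\|A'^jB'e_i-y_{n+i,j}\|\le\eta$ for $i\le q$ and $j<\ell$. It returns $K_0=\hat K+\Gamma K'$, or $K_0=\hat K$ if $q=0$.

If a search has no solution, the corresponding gain is set to zero. If $\|K_0\|>b$, then $K_0$ is set to zero.

**Algorithm 3: Fallback.** Work in blocks of $m_0=\lceil4\kappa\log(2\kappa)\rceil$ steps. In the block starting at time $t$, use the gain $K_\infty(\hat\Theta)$, where $\hat\Theta\in\mathcal C$ minimizes $\max_{t'\le t-2}\|x_{t'+1}-\hat\Theta z_{t'}\|$. The maximum runs over the steps since the routine was called. The first block uses a fixed model in $\mathcal C$.

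The searches in Algorithms 2 and 3 are nonconvex, and we do not claim that they can be solved efficiently.

### D. Stabilization and Representation Error Guarantees

Fix $k\in[H]$ and $\delta\in(0,1/2]$, and define
$$\lambda=\log\frac{\sigma dH\log(3H)}{k\delta},\qquad \chi_k=\min\Big\{d,\ \ d_\theta\Big(1+\frac dk\Big)\lambda,\ \ \Big(\sqrt{d_\theta}+\frac{d_\theta d}k\Big)\lambda^4\Big\}.$$
If $\chi_k=d$, we skip Phase 1 and set $K_0=0$ and $b=\kappa$. Let $t_0$ be the length of Phase 1, $\mathcal F_0$ its history including $x_{t_0+1}$, and $\omega_0$ the largest norm of any vector $w$ or $g$ drawn in it. Call an agent *secured* if
$$\sum_{t\ge0}\|(A_\star+B_\star K_0)^t\|\le b .$$

**Theorem 1 (Probe guarantee).** *Suppose Assumption 1 holds and $\chi_k<d$. Then $t_0\le\log b\le C\chi_k$. All states and inputs of Phase 1, including $x_{t_0+1}$, have norm at most $b\omega_0$. With probability at least $1-3\delta/4$, at least $H-k$ agents are secured.*

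A parameter count explains the exponent. Project the model errors of $k$ agents onto $s$ output directions. The result is described by about $d_\theta(k+sd)$ numbers. If each agent's impulse-response error has rank $s$, then $n$ impulses impose $nks$ constraints on these numbers. After $n\approx d_\theta/s+d_\theta d/k$ impulses, most agents are therefore left with errors of rank below $s$. We show that the instability caused by such an error can be removed through $\tilde O(s)$ random input directions. The choice $s\approx\sqrt{d_\theta}$ balances the two steps.

In Phase 3, only $B_\star$ is estimated jointly. Lemma 5 bounds its squared error by roughly $d_{\rm eff}/(\nu_j^2\tau_j)$ when $\mu_h$ is bounded. This divides by the exploration variance once. The analysis in [1] divides by it once for the representation and again for the weights, which leads to a rate slower than $\sqrt T$.

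## III. Regret Analysis

Both upper bounds contain the term
$$\mathcal B_T^{(h)}=c_1\sqrt{d_\theta d_uT}+c_1(1+\mu_h)\log^5(dH)\sqrt{\frac{d_\theta d_xd_u^2\,T}{H}} .$$

### A. Without Stabilizing Controllers

**Theorem 2.** *Under Assumption 1, Algorithm 1 has the following guarantees.*

*(a) With probability at least $1-\delta$, at least $H-k$ agents satisfy*
$$\mathbb E\big[\mathcal R_T^{(h)}\mid\mathcal F_0\big]\le c_0e^{C\chi_k}\log^2(HT/\delta)+\mathcal B_T^{(h)}.$$

*(b) Every agent satisfies*
$$\mathbb E\,\mathcal R_T^{(h)}\le c_0e^{Cd}\log^2(HT/\delta)+\mathcal B_T^{(h)}.$$

The regret in (a) includes the cost of Phase 1. To read the bound, take $k=\lceil H/100\rceil$. If $H\ge d$, the start-up factor in (a) is $(\sigma d\log(3H)/\delta)^{Cd_\theta}$. For a basis of fixed size this is polynomial in the dimension, whereas an isolated agent pays $e^{\Omega(d)}$ in the worst case [6]. If $H\ge d\sqrt{d_\theta}$, the factor is $e^{\tilde O(\sqrt{d_\theta})}$. By (b), the exceptional agents lose only in the start-up term.

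### B. With Stabilizing Controllers

**Theorem 3.** *Suppose Assumption 1 holds and each agent is given a stabilizing gain $K_0$ with $\|P_{K_0}\|\le\kappa$. Skip Phase 1, set $b=3\kappa^2$ and $\delta=1/2$, and use $K_0$ in place of Algorithm 3. Then every agent satisfies*
$$\mathbb E\,\mathcal R_T^{(h)}\le c_0\log^2(2HT)+\mathcal B_T^{(h)}.$$

This version needs only least squares, eigendecompositions and Riccati equations. Compared with the main theorem of [1, Section III-A], it has $\sqrt{T/H}$ in place of $T^{3/4}/H^{1/5}$, and it drops both the initial representation and the rank condition. The conditioning of the weights enters [1] through the number of gradient steps, and it enters our bound through $\mu_h$. We do not revisit the separate result of [1] under persistent excitation.

### C. Lower Bound

**Theorem 4.** *There are absolute constants $c,c'>0$ with the following property. Let $Q=I$ and $\kappa=17$, let the noise be standard Gaussian, and let $1\le k\le H/2$. Put $d_0=\min\{d_x,d_u\}$ and suppose that*
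$$N=\big\lfloor c\min\{d_0,\ \sqrt{d_\theta}+d_\theta d_0/k\}\big\rfloor\ge1 .$$
*For every centralized, possibly randomized policy, there is a fleet satisfying Assumption 1 on which, with probability at least $0.9$, more than $k$ agents have $\mathrm{cost}_{N+2}\ge4^N$ and*
$$\mathbb E\big[\mathcal R_T^{(h)}\mid\text{history through step }t\big]\ge4^N-c'd_xt\qquad\text{for all }N+2\le t\le T .$$

For $d_x\asymp d_u$, the exponent $\chi_k$ is thus optimal up to the factor $\lambda^4$. Taking $k=1$ shows that some agents can be forced to pay $e^{\Omega(d)}$. The exceptional set in Theorem 2(a) therefore cannot be removed under Assumption 1.

## IV. Conclusion

A fleet with a shared basis attains $\sqrt T$ regret without stabilizing controllers or an initial representation. For $d_x\asymp d_u$, the start-up exponent of all but $k$ agents is $\min\{d,\sqrt{d_\theta}+d_\theta d/k\}$, up to logarithmic factors. Our results are theoretical, and we report no simulations. It remains open whether an efficient algorithm attains this exponent, whether the factor $\lambda^4$ can be removed, and whether bounded leverage scores allow the exceptional set to be empty.

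## Appendix A. Outline for the Proofs

Appendix B relates impulse responses to stability, and analyzes the fallback controller and the shared estimator. Appendix C proves Theorem 1 and shows that Phases 2 and 3 succeed with high probability. Appendix D splits the regret over the success event and its complement, which gives Theorems 2 and 3. Appendix E proves Theorem 4. Throughout, $r=d_\theta$.

## Appendix B. Technical Preliminaries

### 1. Known facts

**(F1)** If $\|P_K\|\le\bar\kappa$, the Lyapunov equation gives $\|K\|^2\le\bar\kappa$ and $\|(A+BK)x\|_{P_K}\le(1-\frac1{2\bar\kappa})\|x\|_{P_K}$. Hence $\|(A+BK)^t\|\le\sqrt{\bar\kappa}e^{-t/(2\bar\kappa)}$. In particular, each model in $\mathcal C$ forms a $(\kappa,\alpha)$-stable triple with its optimal gain.

**(F2)** [20] An $s\times s$ standard Gaussian matrix $G$ satisfies $\mathbb P(\sigma_s(G)\le t/\sqrt s)\le3t$.

**(F3)** [21] Let $Z=\sum_hZ_h$ be a sum of independent centered matrices with at most $p$ rows and $p$ columns. Let $V=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then, up to an absolute constant,
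$$(\mathbb E\|Z\|^2)^{1/2}\lesssim\sqrt{V\log(2p)}+\log(2p)\,(\mathbb E\max_h\|Z_h\|^2)^{1/2}.$$

**(F4)** [22] Real martingale differences satisfy $\|\sum_t\xi_t\|_{L^a}^2\le(a-1)\sum_t\|\xi_t\|_{L^a}^2$ for $a\ge2$.

**(F5)** [23, Theorem 2.4, with block length one] Let $y_t=\Theta z_t+\xi_t$ for $t\le n$, in dimensions at most $d$. Suppose $z_t$ is $\mathcal G_t$-measurable, and $\xi_t$ is $\mathcal G_{t+1}$-measurable and is centered and $\bar\sigma^2$-sub-Gaussian given $\mathcal G_t$. Suppose that $\mathbb P(|v^\top z_t|\ge1/3\mid\mathcal G_{t-1})\ge\pi$ for all unit $v$, and that $\mathbb P(\max_t\|z_t\|>Z)\le\delta'$ for some $Z\ge1$. Put $E=d\log(30Z/\pi)+\log(1/\delta')$. If $n\gtrsim E/\pi^2$, then with probability at least $1-3\delta'$, least squares satisfies $\|\hat\Theta-\Theta\|^2\lesssim\bar\sigma^2E/(\pi^2n)$.

### 2. Impulse responses and stability

The *defects* of a model $(\hat A,\hat B)$ relative to a system $(A,B)$ are
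$$D_0=B-\hat B,\qquad D_j=(A-\hat A)A^{j-1}B\quad(j\ge1).$$
For $j\ge1$ we have $D_j=(A^jB-\hat A^j\hat B)-\hat A(A^{j-1}B-\hat A^{j-1}\hat B)$. Therefore, if $\|\hat A\|\le M$ and $M\ge1$,
$$\max_{j<\ell}\|(A^jB-\hat A^j\hat B)g\|\le2\eta\quad\Longrightarrow\quad\max_{j<\ell}\|D_jg\|\le4M\eta. \tag{2}$$

**Lemma 2.** *Let $(A,B,K)$ and $(\hat A,\hat B,\hat K)$ be $(M,a)$-stable with $M\ge2$. Suppose $\sigma_s(D_j)\le\zeta$ for all $j<m$, and put $q=m^2(s-1)$. Then*
$$\sigma_{q+1}\big((A+B\hat K)^m\big)\le3mM^4e^{-a(m-1)}+M^{6m}\zeta .$$

*Proof.* Write $F=A+BK$, $L=A+B\hat K$ and $\hat L=\hat A+\hat B\hat K$, so that $\|L\|\le M^3$. Telescoping gives
$$L^m=F^m+\sum_{j<m}L^jB(\hat K-K)F^{m-1-j},\qquad L^jB=\hat L^jB+\sum_{i<j}\hat L^{j-1-i}(L-\hat L)L^iB .$$
Since $L-\hat L=(A-\hat A)+D_0\hat K$ and $L^i=A^i+\sum_{l<i}A^lB\hat KL^{i-1-l}$,
$$(L-\hat L)L^iB=D_{i+1}+\sum_{l\le i}D_l\hat KL^{i-l}B .$$
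Substitute these identities into the expression for $L^m$. The terms without a defect add up to $F^m+\sum_j\hat L^jB(\hat K-K)F^{m-1-j}$, which has norm at most $3mM^4e^{-a(m-1)}$.

There are at most $m^3\le M^{3m}$ other terms. Each has the form $\hat L^iD_lX$ with $i,l<m$ and $\|\hat L^i\|\|X\|\le M^{3m}$. Replace each $D_l$ by its best approximation $\tilde D_l$ of rank at most $s-1$. This changes their sum by at most $M^{6m}\zeta$. The range of the new sum lies in the span of the $m^2$ subspaces $\hat L^i\,\mathrm{range}(\tilde D_l)$, so its rank is at most $q$. ∎

The next lemma allows the inputs to be confined to the range of a matrix $\Gamma$, provided the resulting discrepancy decays on its own.

**Lemma 3.** *Let $(A,B,K)$ be $(\kappa,\alpha)$-stable, let $\|\hat K\|\le\kappa$, and put $L=A+B\hat K$. Suppose*
$$\|\Gamma\|,\|J\|\le e^{\alpha m/10},\qquad\|L^mB(\Gamma J-I)\|\le e^{-3\alpha m/4}.$$
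*If $m\ge C$, then $(L,B\Gamma,K')$ is $(\kappa^{5m},\alpha/4)$-stable for some $K'$.*

*Proof.* Put $F=A+BK$ and $G=B(\Gamma J-I)(K-\hat K)$. Fix a unit vector $y_0$, set $y_t=0$ for $t<0$, and define for $t\ge0$
$$y_{t+1}=Fy_t+L^mGy_{t-m},\qquad a_t=J(K-\hat K)y_t,\qquad x_t=y_t+\sum_{j<m}L^jGy_{t-1-j}.$$
Then $x_0=y_0$. Since $B\Gamma a_t=(F-L)y_t+Gy_t$, direct substitution gives $x_{t+1}=Lx_t+B\Gamma a_t$.

We claim that $\|y_t\|\le2\kappa e^{-\alpha t/2}$. If this holds before time $t$, then
$$\|y_t\|\le\kappa e^{-\alpha t}+\sum_{i<t}\kappa e^{-\alpha(t-1-i)}\cdot2\kappa e^{-3\alpha m/4}\cdot2\kappa e^{-\alpha(i-m)/2}\le\big(\kappa+32\kappa^4e^{-\alpha m/4}\big)e^{-\alpha t/2}.$$
This closes the induction for $m\ge C$.

We have $\|L\|\le\kappa^3$ and $\|G\|\le4\kappa^2e^{\alpha m/5}$. For $m\ge C$ it follows that $\|x_t\|,\|a_t\|\le\kappa^{4m}e^{-\alpha t/2}$, and hence
$$\sum_te^{\alpha t/2}(\|x_t\|^2+\|a_t\|^2)\le\kappa^{10m}.$$
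The sequence $e^{\alpha t/4}(x_t,a_t)$ is a trajectory of the system $e^{\alpha/4}(L,B\Gamma)$. So the LQR problem for that system, with identity weights, has a value matrix satisfying $I\preceq P\preceq\kappa^{10m}I$. By the Lyapunov equation, its optimal gain $K'$ has $\|K'\|\le\kappa^{5m}$ and $e^{\alpha t/4}\|(L+B\Gamma K')^t\|\le\kappa^{5m}$. Finally, $\|L\|,\|B\Gamma\|\le\kappa^{5m}$. ∎

### 3. The fallback controller

**Lemma 4.** *Let $\Theta_\star\in\mathcal C$. Play $u_t=Kx_t+v_t$, with gains $K$ from Algorithm 3. If the initial state and all $v_t,w_t$ have norm at most $\omega$, then all states and inputs have norm at most $e^{Cd}\omega$.*

*Proof.* Let $\gamma=1/(8\kappa^2)$. Choose an integer $N\le Cd$ with $2^N>(1+N/(\gamma^3d))^d$, and set $\beta=\sqrt{8N}/\gamma$. In a given block write $\Delta=\Theta_\star-\hat\Theta$. The true model has residuals at most $\omega$, so $\|\Delta z_{t'}\|\le2\omega$ for every sample used in the fit.

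Call the block *surprising* if it contains a step with $\|z_t\|>\beta\omega$ and $\|\Delta z_t\|>\gamma\|z_t\|$. Suppose $N$ surprising blocks have indices of the same parity. Let $\Delta_i$ and $a_i=z_t/\|z_t\|$ belong to the $i$th of them. Its fit uses the samples from the earlier ones, so $\|\Delta_ia_{i'}\|\le2/\beta$ for $i'<i$. With $V_i=\gamma^3I+\sum_{i'<i}a_{i'}a_{i'}^\top$,
$$\|\Delta_iV_i^{1/2}\|^2\le4\kappa^2\gamma^3+4N/\beta^2=\gamma^2 .$$
Since $\|\Delta_ia_i\|>\gamma$, we get $a_i^\top V_i^{-1}a_i>1$, and so $\det V_{i+1}>2\det V_i$. But $\det V_{N+1}\le(\gamma^3+N/d)^d$, which contradicts the choice of $N$. Hence fewer than $2N$ blocks are surprising.

In any other block, $\|\Delta z_t\|\le\gamma\|z_t\|+2\kappa\beta\omega$ and $\|z_t\|\le2\sqrt\kappa\|x_t\|+\omega$. Write $x_{t+1}=\hat\Theta z_t+\Delta z_t+w_t$ and $\hat P=P_\infty(\hat\Theta)$. By (F1),
$$\|x_{t+1}\|_{\hat P}\le\big(1-\tfrac1{4\kappa}\big)\|x_t\|_{\hat P}+C\beta\omega .$$
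Over $m_0$ steps the norm of the state is therefore halved, up to an additive $C\beta\omega$. So $\max\{\|x\|,2C\beta\omega\}$ does not increase across such a block. Within any block it grows by a factor of at most $e^C$. There are fewer than $2N$ surprising blocks, and the claim follows. ∎

### 4. The shared estimator

**Lemma 5.** *Consider epoch $j$ with the abort rule switched off. Suppose $\nu_j\le1$ and $\|P_{K_j}\|\le2\kappa$ for all agents. Let $\mathcal A$ be the event that every agent begins every segment with $\|x\|^2\le\tau_j$, and let $y=d_xd_u/H$. Conditionally on the history before the epoch,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat B^{(h)}-B_\star^{(h)}\|_F^2\big]\le\frac{C\sigma^2r}{\nu_j^2\tau_j}\Big(1+\mu_h(y+\sqrt y)\log^5(dH)\Big).$$

*Proof.* Let $p=d_xd_u$ and $\beta_h=\mathrm{vec}\,B_\star^{(h)}$. Let $e_h,e_h',e_h''$ be the errors of $Y_h,Y_h',Y_h''$ as estimates of $\beta_h$. Redefine an error to be zero if its segment begins with $\|x\|^2>\tau_j$. This changes nothing on $\mathcal A$.

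*Moments.* With $L=A_\star+B_\star K_j$, the matrices
$$x_{t+1}g_t^\top-\nu_jB_\star=(Lx_t+w_t)g_t^\top+\nu_jB_\star(g_tg_t^\top-I)$$
are martingale differences. Condition on the start of a segment, with state $x$. At its $i$th step, $Lx_t+w_t$ equals $L^ix$ plus a centered $C\sigma^2$-sub-Gaussian vector, and it is independent of $g_t$. For $\|U\|_F=1$ and $a\ge2$, the inner product of $U$ with the difference therefore has $L^a$ norm at most $Ca(\sigma+\|L^ix\|)$.

By (F1) and (F4), each error $e$ is conditionally centered, and for all unit vectors $u$,
$$\|u^\top e\|_{L^a}\le a^{3/2}v,\qquad\text{where }v^2=C\sigma^2/(\nu_j^2\tau_j).$$
In particular, its conditional covariance is at most $8v^2I$, and $\|e\|$ has $L^a$ norm at most $a^{3/2}v\sqrt p$. Different agents are conditionally independent during the epoch.

*Subspace error.* Let $S=\sum_h\beta_h\beta_h^\top$, which has rank at most $r$. Let $f_h^\top$ be the rows of an orthonormal basis for the column space of $[\beta_1\cdots\beta_H]^\top$. Define
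$$Z_1=\sum_hf_h(e_h+e_h')^\top,\qquad Z_2=\sum_he_he_h'^\top,\qquad\xi=\tfrac12\|Z_1\|^2+\|Z_2\| .$$
For unit $u$,
$$|u^\top(\hat S-S)u|\le\sqrt{u^\top Su}\,\|Z_1\|+\|Z_2\|\le\tfrac12u^\top Su+\xi .$$
Thus $\frac12S-\xi I\preceq\hat S\preceq\frac32S+\xi I$. The upper bound shows that all eigenvalues of $\hat S$ after the first $r$ are at most $\xi$. The lower bound then gives $u^\top Su\le4\xi$ for unit $u\in\ker\Pi$. Since $\beta_h$ is a fixed linear image of $\theta_\star^{(h)}$, we have $\beta_h\beta_h^\top\preceq(\mu_hr/H)S$. Hence
$$\|(I-\Pi)\beta_h\|^2\le4\mu_hr\,\xi/H .$$

Apply (F3). The variance parameter is $O(pv^2)$ for $Z_1$, because $\sum_hf_hf_h^\top$ is an identity matrix of size at most $p$. It is $O(Hpv^4)$ for $Z_2$. Bounding the maxima over $h$ by moments of order $2+\log H$ gives
$$\mathbb E\xi\lesssim v^2(p+\sqrt{Hp})\log^5(dH).$$

*Conclusion.* The projector $\Pi$ is determined before the third segment, so $\mathbb E\|\Pi e_h''\|^2\le8rv^2$. The squared error equals $\|\Pi e_h''\|^2+\|(I-\Pi)\beta_h\|^2$, and the claim follows. ∎

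## Appendix C. High Probability Bounds on the Success Events

### 1. Phase 1

If the second expression attains the minimum in $\chi_k$, take
$$s=1,\qquad m=\ell=C_1,\qquad\eta=e^{-C_3\lambda}.$$
Otherwise take
$$s=\lfloor\sqrt r\rfloor+1,\qquad m=\lceil C_1\lambda\rceil,\qquad\ell=C_2m,\qquad\eta=e^{-C_3m^2}.$$
In both cases set
$$n=\Big\lceil\frac{12r}s+\frac{32rd}k\Big\rceil,\qquad q=m^2(s-1),\qquad M=\kappa^{5m},\qquad b=\eta^{-2(n+q+1)} .$$
The analysis also uses $W=me^\lambda$ and $\zeta=\kappa^{-7m}$.

The constants are large integers, chosen in the following order. First, $C_2$ is such that $3\ell M^4e^{-\alpha(\ell-1)/4}\le1/4$ whenever $\ell=C_2m$ and $m\ge1$. Next, $C_1$ is large enough for the steps below that invoke it. Last, $C_3$ is such that
$$\eta\le\min\Big\{\frac\delta4,\ \frac k{4eHm},\ \frac1{3\kappa^{6\ell}W},\ \frac1{16\ell M^{6\ell+1}\sqrt{q+1}},\ \Big(\frac{\zeta}{544\,d^{3/2}\kappa^{m+1}W}\Big)^2\Big\}. \tag{3}$$
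These choices give $t_0=(n+q)\ell\le\log b\le C\chi_k$.

**Lemma 6.** *With probability at least $1-\eta$ over the first $n$ impulse directions of all agents, the following holds. Suppose these directions have norm at most $W$. Let $\hat\Theta^{(1)},\dots,\hat\Theta^{(H)}\in\mathcal C$ be any models that span at most $r$ dimensions and whose defects satisfy $\|D_j^{(h)}g_i^{(h)}\|\le4\kappa\eta$ for all $h$, $i\le n$ and $j<m$. Then at most $k/2$ agents have $\max_{j<m}\sigma_s(D_j^{(h)})>\zeta$.*

*Proof.* Write $D_j^{(h)}=\Delta_hZ_{h,j}$, where
$$\Delta_h=\Theta_\star^{(h)}-\hat\Theta^{(h)},\qquad Z_{h,0}=\begin{bmatrix}0\\I\end{bmatrix},\qquad Z_{h,j}=\begin{bmatrix}(A_\star^{(h)})^{j-1}B_\star^{(h)}\\0\end{bmatrix}.$$
The $Z_{h,j}$ are deterministic and have norm at most $\kappa^m$. The $\Delta_h$ span at most $2r$ dimensions. Suppose more than $k/2$ agents violate the conclusion, with agent $h$ doing so at index $j_h$. Then $s\le d_x$.

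*Projection.* Let $V$ be an $s\times d_x$ standard Gaussian matrix. For a violating agent, apply (F2) to $VU$, where $U$ holds the top $s$ left singular vectors of $D^{(h)}_{j_h}$. This gives $\sigma_s(VD^{(h)}_{j_h})\ge\zeta/(24\sqrt s)$ with probability at least $7/8$. By Markov's inequality, this holds for more than half of the violating agents with probability at least $3/4$. Also, $\|V\|_F^2\le2sd_x$ with probability at least $1/2$.

Fix a $V$ with both properties, and keep $k_0=\lceil k/4\rceil$ of those agents. The matrices $X_h=V\Delta_h/(2\kappa\|V\|_F)\in\mathbb R^{s\times d}$ span at most $2r$ dimensions and satisfy
$$\|X_h\|_F\le1,\qquad\sigma_s(X_hZ_{h,j_h})\ge\frac{\zeta}{68\kappa d^{3/2}},\qquad\|X_hZ_{h,j_h}g_i^{(h)}\|\le2\eta .$$

*Covering.* Write $\mathrm{vec}\,X_h=\Phi a_h$, with $\Phi\in\mathbb R^{sd\times2r}$, $\|\Phi\|\le1$ and $\|a_h\|\le1$. Take $\eta$-nets of these unit balls. They give a deterministic family of at most $(3/\eta)^{2r(sd+k_0)}\le\eta^{-4r(sd+k_0)}$ tuples. One of them, $(X_h')$, satisfies $\|X_h'-X_h\|_F\le2\eta$ for all retained $h$. By (3),
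$$\sigma_s(X_h'Z_{h,j_h})\ge\frac\zeta{136\kappa d^{3/2}},\qquad\|X_h'Z_{h,j_h}g_i^{(h)}\|\le4\eta\kappa^mW\quad(i\le n). \tag{4}$$

*Union bound.* For a fixed matrix $X$, the singular value decomposition gives $\mathbb P(\|Xg\|\le t)\le(t/\sigma_s(X))^s$. By (3) and independence, a fixed choice of agents, indices and tuple satisfies (4) with probability at most $\eta^{nk_0s/2}$. There are at most $(eHm/k_0)^{k_0}\le\eta^{-k_0}$ choices of agents and indices. Since $nk_0s/2\ge6rk_0+4rsd$, the total probability is at most $\eta^{2rk_0-k_0}\le\eta$. ∎

**Proof of Theorem 1.**

*State bounds.* Let $a=\kappa^{3\ell}$. The closed-loop matrix $L$ of each block has norm at most $\kappa^3$. Suppose block $i$ starts from a state of norm at most $2a\omega_0\eta^{-2(i-1)}$, as block 1 does. Its states then equal $\eta^{-2i}L^jB_\star g_i$ plus a remainder of norm at most $3a^2\omega_0\eta^{-2(i-1)}$. By (3), they have norm at most $2a\omega_0\eta^{-2i}$. Induction gives the bound $b\omega_0$ on all states and inputs. If $\omega_0\le W$, the remainder bound also gives
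$$\|y_{i,j}-L^jB_\star g_i\|\le\eta. \tag{5}$$
Phase 1 draws at most $2Ht_0\le CHd^3m^3$ vectors. Each has norm $O(\sigma\sqrt{d+u})$ except with probability $e^{-u}$. For large $C_1$, this yields $\mathbb P(\omega_0>W)\le\delta/4$.

*The joint fit.* Assume that $\omega_0\le W$ and that the event of Lemma 6 holds. By (5), the true fleet is feasible in step 2. By (2), the selected models meet the hypothesis of Lemma 6. From now on let $L=A_\star+B_\star\hat K$. For all but $k/2$ agents, Lemma 2 gives
$$\sigma_{q+1}(L^m)\le4m\kappa^4e^{-\alpha(m-1)} . \tag{6}$$
If $s=1$, then $q=0$ and $\ell=m$. For large $C_1$, (6) then says that
$$\|(A_\star+B_\star K_0)^\ell\|\le1/2 . \tag{7}$$

*The individual fit.* Suppose $s>1$. Let $L_q$ be a best rank-$q$ approximation of $L^m$. Let $U$ be an orthonormal basis of the row space of $L_qB_\star$. It has at most $q$ columns and is independent of $\Gamma$. Set $J=(U^\top\Gamma)^\dagger U^\top$, with $J=0$ if $U$ is empty. Almost surely $U^\top\Gamma J=U^\top$, so $L_qB_\star(\Gamma J-I)=0$.

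By (F2) applied to a square submatrix of $U^\top\Gamma$, we have $\|J\|\le24\sqrt qH/(k\delta)$ except with probability $k\delta/(8H)$. By Markov's inequality, this bound fails for more than $k/2$ agents with probability at most $\delta/4$.

Consider an agent for which both this bound and (6) hold. We have $\|\Gamma\|\le\sqrt qW$ and $q\le m^2d$. For large $C_1$ it follows that $\|\Gamma\|,\|J\|\le e^{\alpha m/10}$, and
$$\|L^mB_\star(\Gamma J-I)\|\le4m\kappa^4e^{-\alpha(m-1)}\cdot2\kappa e^{\alpha m/5}\le e^{-3\alpha m/4}.$$
By Lemma 3 and (5), the pair $(L,B_\star\Gamma)$ is feasible in step 3 with some gain. By (2), the defects of the selected pair $(A',B')$ relative to $(L,B_\star\Gamma)$ have norm at most $4M\eta\sqrt q$. Apply Lemma 2 to these two pairs, with $s=1$ and horizon $\ell$:
$$\|(L+B_\star\Gamma K')^\ell\|\le3\ell M^4e^{-\alpha(\ell-1)/4}+4M^{6\ell+1}\eta\sqrt q\le\tfrac12 .$$
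This is again (7).

*Conclusion.* In both cases $\|K_0\|\le\kappa+M^2\le b$ and $\|A_\star+B_\star K_0\|\le M^3$. Hence (7) gives $\sum_t\|(A_\star+B_\star K_0)^t\|\le2\ell M^{3\ell}\le b$. At most $k$ agents were excluded, and the failure probabilities add up to at most $3\delta/4$. ∎

### 2. Phases 2 and 3

In every setting we consider, $\kappa\le b\le e^{Cd}$ and $t_0\le Cd$. Set
$$\Lambda=d+\log(HT/\delta),\qquad\delta_T=e^{-C_5\Lambda},\qquad\bar\omega=C_6\sigma\sqrt\Lambda,$$
$$X_1=3\kappa b^2\bar\omega,\qquad X_2=e^{C_4d}\bar\omega,\qquad\tau=\lceil c_0\Lambda\rceil .$$
The constants $C_4,C_5,C_6$ and the polynomial in $\tau$ are chosen large, in this order. In particular $\nu_j\le1$.

Let $\omega$ be the largest norm of any $w$ or $g$ drawn by any agent in the whole run. Choose $C_6$ so that $\mathbb P(\omega>\bar\omega)\le\delta_T$ and $\mathbb E\omega^4\le2\bar\omega^4$, both unconditionally and given $\mathcal F_0$ on $\{\omega_0\le\bar\omega\}$. The success event $\mathcal E$ is the intersection of
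$$\begin{aligned}\mathcal E_{\rm bound}&=\{\omega\le\bar\omega\},\\ \mathcal E_{\rm init}&=\{\|\bar\Theta-\Theta_\star\|_F^2\le\varepsilon/4\text{ for all agents}\},\\ \mathcal E_{\rm loop}&=\{\|\hat L-A_\star-B_\star K_j\|_F^2\le c_0\Lambda/\tau_j\text{ for all agents and epochs }j\ge2\}.\end{aligned}$$
Conditions on estimates that are not computed by time $T$ are void.

**Lemma 7.**

*(i) All states and inputs have norm at most $e^{Cd}(\bar\omega+\omega)$, where $C$ does not depend on $C_5$, $C_6$ or $\tau$.*

*(ii) On $\mathcal E_{\rm init}$, Lemma 1 applies to every gain $K_j$ with $j\ge1$. On $\mathcal E_{\rm init}\cap\mathcal E_{\rm bound}$, no agent aborts, and all states from epoch 2 on have norm at most $C\bar\omega\le\sqrt\tau$. On the same event, all states and inputs of a secured agent have norm at most $Cb^3\bar\omega$.*

*(iii) On $\{\omega_0\le\bar\omega\}$, $\mathbb P(\mathcal E^c\mid\mathcal F_0)\le7HT\delta_T$.*

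*Proof.* (i) Phase 1 is covered by Theorem 1. In Phase 2, the states up to the call of Algorithm 3 have norm at most $\mathrm{poly}(\kappa,b)(\bar\omega+\omega)$, and the exploration has norm at most $b\omega$. Lemma 4 gives the bound for this phase, with a constant that is also independent of $C_4$. The same argument, with the threshold $X_2$, covers Phase 3.

(ii) On $\mathcal E_{\rm init}$, every point of the projection ball is within $\sqrt\varepsilon$ of $\Theta_\star$, so Lemma 1 applies. Now assume $\mathcal E_{\rm bound}$ as well. By (F1), an epoch that starts at time $t'$ has
$$\|x_t\|\le\sqrt{2\kappa}\,e^{-(t-t')/(4\kappa)}\|x_{t'}\|+C\bar\omega .$$
Phase 3 starts from a state of norm at most $e^{Cd}\bar\omega$. Large $C_4$ and $\tau$ therefore rule out an abort and give the bound $C\bar\omega$ from epoch 2 on.

A secured agent has $\|x_t\|\le b^2\bar\omega+b(\kappa b+1)\bar\omega\le X_1$ throughout Phase 2, so it keeps $K_0$. This gives the last claim.

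(iii) After the first step of Phase 2, the gain $K$ used at time $t$ is determined before $w_{t-1}$ is drawn, and $\|K\|\le b$. For a unit vector $v=(v_1,v_2)$, the variable $v^\top z_t$ is a predictable term plus
$$(v_1+K^\top v_2)^\top w_{t-1}+b\,v_2^\top g_t .$$
This sum has variance $\|v_1+K^\top v_2\|^2+b^2\|v_2\|^2\ge1/3$ and kurtosis $O(\sigma^4)$. The Paley–Zygmund inequality gives the small-ball condition of (F5) with $\pi\gtrsim\sigma^{-4}$. By (i), we may take $Z=e^{Cd}\bar\omega$ and $\delta'=\delta_T$. For large $\tau$, the event $\mathcal E_{\rm init}$ thus fails with probability at most $3H\delta_T$.

On $\mathcal E_{\rm init}$, switch the abort rule off. By (ii), this changes nothing on $\mathcal E_{\rm bound}$. In each epoch $j\ge2$, apply (F5) conditionally on the past, provided no earlier noise or exploration vector has exceeded $\bar\omega$. The covariate is $x_t$, the noise is $w_t+\nu_jB_\star g_t$, and $Z=C\bar\omega$. The small-ball condition comes from $w_{t-1}$. Each condition in $\mathcal E_{\rm loop}$ then fails with probability at most $3\delta_T$. A union bound completes the proof. ∎

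## Appendix D. Synthesizing the Regret Bounds

Let $\Psi=I+B_\star^\top P_\star B_\star$ and $\rho_t=\|u_t-K_\star x_t\|_\Psi^2\ge0$. The Riccati equation gives
$$\mathrm{cost}_t-\mathcal J(K_\star)=\rho_t+\|x_t\|_{P_\star}^2-\mathbb E\big[\|x_{t+1}\|_{P_\star}^2\mid\text{history through }u_t\big].$$
Write $\mathbb E_0$ for expectation given $\mathcal F_0$, and work on $\{\omega_0\le\bar\omega\}$. Summing over $t>t_0$ and using Theorem 1 for the earlier steps,
$$\mathbb E_0\mathcal R_T\le C(t_0+1)b^2\bar\omega^2+\mathbb E_0\Big[\mathbf 1_{\mathcal E^c}\sum_{t>t_0}\rho_t\Big]+\mathbb E_0\Big[\mathbf 1_{\mathcal E}\sum_{t>t_0}\rho_t\Big]. \tag{8}$$

**The failure event.** By Lemma 7 and the Cauchy–Schwarz inequality, the middle term is at most $Te^{Cd}\bar\omega^2\sqrt{7HT\delta_T}$. This is at most $\bar\omega^2$ for large $C_5$.

**Phase 2 and the first two epochs.** These last $19\tau$ steps. On $\mathcal E$, they contribute at most $C\tau b^6\bar\omega^2$ for a secured agent, and at most $\tau e^{Cd}\bar\omega^2$ for any agent.

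**Later epochs.** On $\mathcal E_{\rm init}$ we again switch off the abort rule, which changes nothing on $\mathcal E$. Consider epoch $j+1$ with $j\ge2$. Let $x$ be its initial state, $K$ its gain, and $\hat\Theta$ the model that produced $K$. Put $L=A_\star+B_\star K$ and $\Sigma=\sum_{i\ge0}L^iL^{i\top}$.

After $i$ steps, the conditional second moment of the state is at most $L^ixx^\top L^{i\top}+(1+\kappa^2)\Sigma$. The Riccati identity above, applied in steady state, gives $\operatorname{tr}((K-K_\star)^\top\Psi(K-K_\star)\Sigma)=\mathcal J(K)-\mathcal J(K_\star)$. By Lemma 1, the conditional expectation of $\sum_t\rho_t$ over the epoch is therefore at most
$$C\|x\|^2+C\tau_j\|\hat\Theta-\Theta_\star\|_F^2+C\tau_j\nu_j^2d_u . \tag{9}$$

The projection ball contains $\Theta_\star$, so projecting does not increase the error. Hence
$$\|\hat\Theta-\Theta_\star\|_F^2\le2\|\hat L-A_\star-B_\star K_j\|_F^2+C\|\hat B-B_\star\|_F^2 .$$
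Since $\rho_t\ge0$, we may replace $\mathcal E$ by the larger event that its conditions hold through epoch $j$, and then apply (9). The proof of Lemma 7(ii) shows that this event implies $\|x\|\le C\bar\omega$ and the event $\mathcal A$ of Lemma 5.

Recall that $y=d_xd_u/H$, so $d_{\rm eff}=r(1+y)$. By Lemma 5 and the choice of $\nu_j$, epoch $j+1$ contributes at most
$$c_0\Lambda+C\sigma^2\sqrt{d_u\tau_j}\Big(\sqrt{d_{\rm eff}}+\frac{r\mu_h(y+\sqrt y)\log^5(dH)}{\sqrt{d_{\rm eff}}}\Big).$$
Now use $\sqrt{d_{\rm eff}}\le\sqrt r+\sqrt{ry}$ and $y+\sqrt y\le\sqrt{2y(1+y)}$. There are $O(\Lambda)$ completed epochs, and over them $\sum_j\sqrt{\tau_j}\lesssim\sqrt T$. The later epochs thus contribute at most $c_0\Lambda^2+\mathcal B_T^{(h)}$.

Substituting into (8), on $\{\omega_0\le\bar\omega\}$ we obtain
$$\mathbb E_0\mathcal R_T^{(h)}\le\mathcal B_T^{(h)}+c_0\Lambda^2\times\begin{cases}b^6&\text{if agent }h\text{ is secured},\\ e^{Cd}&\text{for every agent}.\end{cases} \tag{10}$$

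**Proof of Theorem 2.** By Lemma 7(i) and the Cauchy–Schwarz inequality, the event $\{\omega_0>\bar\omega\}$ contributes at most $\bar\omega^2$ to the expected regret. Together with (10), this proves (b).

If $\chi_k=d$, then $\mathcal F_0$ is trivial and (a) follows from (b). Otherwise, Theorem 1 and $\delta_T\le\delta/4$ show that with probability at least $1-\delta$, we have $\omega_0\le\bar\omega$ and at least $H-k$ agents are secured. Since $b\le e^{C\chi_k}$, (10) proves (a). ∎

**Proof of Theorem 3.** By (F1), $\|K_0\|\le\sqrt\kappa$ and $\sum_t\|(A_\star+B_\star K_0)^t\|\le3\kappa^2=b$. So every agent is secured, and the fixed gain $K_0$ satisfies the conclusion of Lemma 4. The proof of (10) applies with $t_0=0$ and $\omega_0=0$. ∎

## Appendix E. Proof of Theorem 4

**Construction.** Call $2k$ of the agents *hard*, and give the others $\Theta_\star=0$. Divide the hard agents into clusters of size at most $a$. Each cluster draws an independent Haar-distributed orthogonal matrix $O$ of size $p\le d_0$. Its members have $A_\star=4O$ and $B_\star=I_p$, padded with zeros.

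Then $\|\Theta_\star\|=\sqrt{17}$. The matrix $P_\star$ is diagonal, with entries equal to $1$ or to the solution $\pi$ of $\pi=1+16\pi/(1+\pi)$ in $(1,17)$. So Assumption 1 holds. We choose $a$ and $p$ as follows.

- If $\sqrt r\ge rd_0/k$, take $a=1$ and $p=\min\{d_0,\lfloor\sqrt{r-1}\rfloor\}$. The models span at most $p^2+1\le r$ dimensions.
- Otherwise, take $a=\lceil2k/r\rceil$ and $p=d_0$, using at most $r$ clusters.

For small $c$, the definition of $N$ and the condition $N\ge1$ imply that $a(N+2)\le p/8$, and that $p$ exceeds any prescribed absolute constant.

**Growth of the state.** Fix a hard agent and restrict all vectors to their first $p$ coordinates. Since $x_2=u_1+w_1$ and $w_1$ is independent of $u_1$, we have $\mathbb P(\|x_2\|<1)\le0.8^p$.

Now condition on all noise, on the policy's random seed, and on the matrices of the other clusters. Let $\mathcal X_t$ be the span of the cluster's states before time $t$. The history through time $t$ reveals $O$ exactly on $\mathcal X_t$, and each vector to which $O$ is applied is determined by the earlier products. Given this history, $O$ is therefore uniform among the orthogonal matrices with the revealed values.

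Let $\xi_t$ be the component of the agent's state $x_t$ orthogonal to $\mathcal X_t$, so that $\xi_2=x_2$. Then $x_{t+1}=4O\xi_t+v_t$, where $v_t$ is determined by the history. So is the subspace
$$\mathcal Y=(O\mathcal X_t+\mathcal X_{t+1}+\mathbb Rv_t)^\perp ,$$
which has dimension at least $p/2$ for $t\le N+1$. With $\Pi_{\mathcal Y}$ the projector onto it,
$$\|\xi_{t+1}\|\ge\|\Pi_{\mathcal Y}x_{t+1}\|=4\|\Pi_{\mathcal Y}O\xi_t\| .$$
The vector $O\xi_t$ is uniform on a sphere in $(O\mathcal X_t)^\perp$, and $\mathcal Y$ is a subspace of at least half the dimension of that space. By concentration on the sphere, $\|\Pi_{\mathcal Y}O\xi_t\|\ge\|\xi_t\|/2$ except with probability $e^{-\Omega(p)}$.

The norm of $\xi_t$ thus at least doubles at each step. Consequently $\|x_{N+2}\|\ge2^N$, except with probability $(N+1)e^{-\Omega(p)}\le0.05$. By Markov's inequality, fewer than $k$ of the $2k$ hard agents fail this bound, with probability at least $0.9$. This probability is an average over the matrices $O$, so the same bound holds for some fixed fleet.

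**The cost is not recovered later.** From any state, the optimal expected cost of $T-t$ further steps is at least $\sum_{j<T-t}\operatorname{tr}P_j$, where $P_j$ are the Riccati iterates started from $P_0=0$. Their first $p$ diagonal entries follow $\pi_{j+1}=1+16\pi_j/(1+\pi_j)$ and converge geometrically. The other diagonal entries equal $1$ for $j\ge1$. Hence $\sum_j\operatorname{tr}(P_\star-P_j)=O(d_x)$.

Since $\mathcal J(K_\star)\le17d_x$, a hard agent with $\mathrm{cost}_{N+2}\ge4^N$ has conditional expected regret at least $4^N-17d_xt-O(d_x)$. ∎
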